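\documentclass[10pt,journal,compsoc]{IEEEtran}
\usepackage[nocompress]{cite}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem*{theorem}{Theorem}

\begin{document}
\title{Computing the Shattering Coefficient of Hyperplanes by Exchanging Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\IEEEtitleabstractindextext{%
\begin{abstract}
Learning guarantees for a class of classifiers depend on its Shattering coefficient, the largest number of labelings that it produces on a sample of a given size. Hyperplanes in dimension $h$ produce exactly $2\sum_{i=0}^{h}\binom{n-1}{i}$ labelings of $n$ points in general position. The classical proof projects the sample to a lower dimension and solves a recurrence in $n$ and $h$. This paper gives a proof that needs neither step. At one point after another, the choice ``$f\geq0$ or $f\leq0$'' is exchanged for the choice ``$f=0$ or no condition''. The number of solvable systems never changes, and at the end it is a number of subsets of size at most $h$.
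\end{abstract}

\begin{IEEEkeywords}
Shattering coefficient, Function-counting theorem, Linear separability, Convexity.
\end{IEEEkeywords}}

\maketitle
\IEEEdisplaynontitleabstractindextext

\section{Introduction}\label{sec:introduction}

Statistical Learning Theory asks when the error $R_\text{emp}(f)$ of a classifier on $n$ independent and identically distributed examples is close to its expected error $R(f)$, for all $f$ in a class $F$ at once. Vapnik and Chervonenkis~\cite{VC} showed, for $n\epsilon^2\geq2$ and under the usual measurability assumptions, that
\begin{align*}
P\Big(\sup_{f\in F}|R_\text{emp}(f)-R(f)|>\epsilon\Big)\leq4\,\mathcal{N}(F,2n)\,e^{-n\epsilon^2/8}.
\end{align*}
Here the Shattering coefficient $\mathcal{N}(F,m)$ is the largest number of labelings that $F$ induces on $m$ points. If it grows polynomially, the bound tends to zero.

The main theorem of de Mello, Ponti and Ferreira~\cite{MPF} gives this coefficient exactly for classification by one hyperplane in an $h$-dimensional Hilbert space. Their argument examines four points in the plane and then asserts the general case. The formula itself is classical. It is Schl\"afli's count of the regions cut out by hyperplanes~\cite{Schlafli}, used by Wendel~\cite{Wendel} and known in learning theory as Cover's function-counting theorem~\cite{Cover}. The induction of Schl\"afli and Cover is the simplest complete proof we know of, and it is the one we set out to simplify.

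Section~\ref{sec:shattering} states and proves the formula. Section~\ref{sec:discussion} compares the proof with earlier ones, credits its ingredients and records some consequences. Section~\ref{sec:conclusions} concludes.

\section{Shattering coefficient}\label{sec:shattering}

Let $x_1,\ldots,x_n$ lie in a real Hilbert space $\mathcal{H}$ of dimension $h$, with $n,h\geq1$. A labeling $y\in\{-1,+1\}^n$ is \emph{separable} if some affine function $f(x)=\langle w,x\rangle+b$ satisfies $y_jf(x_j)>0$ for all $j$. These are the labelings induced by the class $F$ of hyperplane classifiers.\footnote{Allowing $w=0$ adds nothing, since a distant hyperplane also gives the constant labelings. Neither does assigning $+1$ to points on the hyperplane, since $b$ can be increased slightly.}

The sample is in \emph{general position} if any $h+1$ or fewer of its points are affinely independent. This is used in the following form:
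\begin{itemize}
\item[(G)] An affine function can be given arbitrary values at any $h+1$ or fewer sample points. If it vanishes at $h+1$ sample points, it is identically zero.
\end{itemize}

\begin{theorem}
Every sample of $n$ points in general position in $\mathcal{H}$ has exactly
\begin{align}\label{eq:main}
\mathcal{N}(F,n)=2\sum_{i=0}^{h}\binom{n-1}{i}
\end{align}
separable labelings, and no sample of $n$ points has more.
\end{theorem}

In~\cite{MPF} this count on $n$ points is written $\mathcal{N}(F,2n)$. Here the second argument is always the number of points.

\begin{proof}
By the symmetry $f\mapsto-f$, half of the separable labelings have $y_n=+1$. To count them, consider only affine functions with $f(x_n)=1$. At each point $x_j$ with $j<n$, offer two options:
\begin{align}
f(x_j)\geq0\qquad\text{or}\qquad f(x_j)\leq0.\tag{A}
\end{align}
Selecting one option at each of these points gives $2^{n-1}$ systems of constraints on $f$, one for each labeling $y$ with $y_n=+1$.

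\emph{1. The system of $y$ is solvable if and only if $y$ is separable.} A separating function, rescaled, is a solution. Conversely, by (G) a solution $f$ vanishes at no more than $h$ sample points, and some affine $g$ agrees with $y$ at those points. Then $f+tg$ separates $y$ for small $t>0$.

\smallskip
Now, at one point after another, exchange (A) for
\begin{align}
f(x_j)=0\qquad\text{or}\qquad f(x_j)\text{ unconstrained}.\tag{B}
\end{align}

\emph{2. Each exchange preserves the number of solvable systems.} Fix the selections at all points other than $x_j$, whether they come from (A) or (B). The functions satisfying them form a convex set, so their values at $x_j$ form an interval $I$. If $I$ is empty, neither option can be met, in (A) or in (B). If $0\in I$, both can be met, in (A) and in (B). Otherwise $I$ lies on one side of $0$, and exactly one can be met in each. Summing over the fixed selections proves the claim.

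\smallskip
\emph{3. At the end, $\sum_{i=0}^{h}\binom{n-1}{i}$ systems are solvable.} A system now says that $f(x_n)=1$ and that $f$ vanishes on a selected subset $S$ of the other $n-1$ points. By (G), it is solvable if and only if $|S|\leq h$. This proves the exact count.

\smallskip
Finally, for an arbitrary sample, pick one separating function for each separable labeling. The finitely many strict inequalities survive small moves of the points. Moving each point in turn slightly, off the affine subspaces spanned by $h$ or fewer earlier points, reaches general position without losing a labeling.
\end{proof}

As an illustration, take $h=2$ and the points $x_1=(1,0)$, $x_2=(0,1)$, $x_3=(1,1)$, $x_4=(0,0)$. The values $v_j=f(x_j)$, $j\leq3$, are subject only to $v_1+v_2-v_3=1$. At each stage exactly one of the eight systems is unsolvable:
\begin{center}
\begin{tabular}{llll}
At the start: & $v_1\leq0$, & $v_2\leq0$, & $v_3\geq0$.\\
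After one exchange: & $v_1=0$, & $v_2\leq0$, & $v_3\geq0$.\\
After two: & $v_1=0$, & $v_2=0$, & $v_3\geq0$.\\
After three: & $v_1=0$, & $v_2=0$, & $v_3=0$.
\end{tabular}
\end{center}
The first row is the XOR labeling, and the last is the only subset with more than two points. There are $2\cdot7=14$ separable labelings.

\section{Discussion}\label{sec:discussion}

The classical proof~\cite{Schlafli,Wendel,Cover}, of which~\cite{Morrison} gives a modern account, has four parts. In Cover's formulation, for hyperplanes through the origin, they are as follows.
\begin{enumerate}
\item[(i)] By convexity and a perturbation, a separable labeling extends to a new point in both ways if and only if it can be realized by a hyperplane through that point.
\item[(ii)] Projection along the new point identifies these labelings with the separable labelings of a sample of lower dimension, which is checked to be in general position.
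\item[(iii)] This gives a recurrence in the sample size and the dimension, whose boundary values are computed separately.
\item[(iv)] The recurrence is solved with Pascal's rule.
\end{enumerate}

The proof above keeps the two observations in (i): the perturbation is Step~1 and the convexity is Step~2. It replaces all of (ii)--(iv) by Step~3, which only restates general position. The exchange is repeated $n-1$ times, but the sample, the space and the count stay the same throughout. Because the inequalities in (A) are weak, Step~2 needs no hypothesis on the sample, so there is none to maintain from one exchange to the next. Small values of $n$ or $h$ need no separate treatment, and no binomial identity is used. Each part of Equation~\ref{eq:main} also acquires a meaning: the factor $2$ is the label of $x_n$, and $\binom{n-1}{i}$ counts the ways of requiring the hyperplane to pass through $i$ of the other points.

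The other proofs we know use more. The lowest-vertex argument~\cite[Section~6.1]{Matousek} chooses a generic direction, matches vertices with the regions that are bounded below, and treats the remaining regions by induction on the dimension. Zaslavsky's theorem~\cite{Zaslavsky} goes through the M\"obius function of the arrangement. Moran~\cite{Moran} and Moran and Rashtchian~\cite{MR} determine the shattered and the strongly shattered sets, and then apply both inequalities of the Sandwich Theorem. Kabluchko and Tarasov~\cite{KT} show that the count is unchanged along a generic deformation of the sample, and evaluate it on a special configuration.

Step~2 has precedents of its own. Read abstractly, it shows that a convex subset of $\mathbb{R}^m$ meets as many closed orthants as coordinate subspaces. This fact belongs to the theory of lopsided sets begun by Lawrence~\cite{Lawrence}, and it also follows from the additivity of the Euler characteristic, so no novelty is claimed for it. Changing one binary choice at a time is the device by which McDiarmid~\cite{McDiarmid} compared random directed and undirected graphs; see~\cite{KM,BF} for related identities between orientations and subgraphs. The contribution here is to apply this device to the constraints on $f$, where it makes the projection and the recurrence unnecessary. We have not seen the formula proved in this way.

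Some consequences follow at once. Steps~1--3 use only a real vector space of functions satisfying (G). They therefore apply unchanged to linear functions on vectors in $\mathbb{R}^d$, any $d$ or fewer of which are linearly independent, with $h=d-1$. This is Cover's homogeneous form of the theorem. Counting the unsolvable systems in Step~3 gives the complementary expression of~\cite{MPF},
\begin{align*}
\mathcal{N}(F,n)=2^n-2\sum_{i=h+1}^{n-1}\binom{n-1}{i},
\end{align*}
so a sample in general position is shattered exactly when $n\leq h+1$. For fixed $h$ the coefficient is $O(n^h)$, and the bound of Section~\ref{sec:introduction} tends to zero.

Lastly, $p$ indexed hyperplanes can be chosen independently of one another. On a sample in general position they therefore induce exactly
\begin{align*}
\left(2\sum_{i=0}^{h}\binom{n-1}{i}\right)^{p}
\end{align*}
ordered $p$-tuples of labelings. This also bounds the number of labelings obtained from any fixed rule for combining their outputs. The expression $2\sum_{i=0}^{h}\binom{n-1}{i}^p$, given in the discussion of~\cite{MPF}, counts neither the tuples nor the combined labelings. For $n=4$ and $h=p=2$ it equals $38$, whereas there are $14^2=196$ pairs and only $16$ binary labelings.

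\section{Conclusions}\label{sec:conclusions}

The Shattering coefficient of hyperplanes, for every dimension and sample size, follows from affine interpolation and one property of the real line: an interval meets as many of the sets $[0,\infty)$ and $(-\infty,0]$ as of the sets $\{0\}$ and $\mathbb{R}$. Applied at each of $n-1$ points, this property turns the count of separable labelings into a count of subsets of size at most $h$.

\begin{thebibliography}{99}

\bibitem{BF}
O.~Bernardi and J.~J. Fang. Subgraphs versus orientations: Infinite families of equidistributions. arXiv:2605.16028, 2026.

\bibitem{Cover}
T.~M. Cover. Geometrical and statistical properties of systems of linear inequalities with applications in pattern recognition. \emph{IEEE Transactions on Electronic Computers}, EC-14(3):326--334, 1965.

\bibitem{MPF}
R.~F. de~Mello, M.~A. Ponti, and C.~H.~G. Ferreira. Computing the Shattering coefficient of supervised learning algorithms. arXiv:1805.02627, 2018.

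\bibitem{KT}
Z.~Kabluchko and A.~Tarasov. Absorption probabilities for random convex hulls: Distribution-freeness via the wall-crossing method. arXiv:2608.16752, 2026.

\bibitem{KM}
L.~Kozma and S.~Moran. Shattering, graph orientations, and connectivity. arXiv:1211.1319, 2012.

\bibitem{Lawrence}
J.~Lawrence. Lopsided sets and orthant-intersection by convex sets. \emph{Pacific Journal of Mathematics}, 104(1):155--173, 1983.

\bibitem{Matousek}
J.~Matou\v{s}ek. \emph{Lectures on Discrete Geometry}. Springer, 2002.

\bibitem{McDiarmid}
C.~McDiarmid. General percolation and random graphs. \emph{Advances in Applied Probability}, 13(1):40--60, 1981.

\bibitem{Moran}
S.~Moran. Shattering-extremal systems. Master's thesis, Saarland University, 2012. arXiv:1211.2980.

\bibitem{MR}
S.~Moran and C.~Rashtchian. Shattered sets and the Hilbert function. arXiv:1511.08245, 2015.

\bibitem{Morrison}
K.~E. Morrison. From bocce to positivity: Some probabilistic linear algebra. \emph{Mathematics Magazine}, 86:110--119, 2013.

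\bibitem{Schlafli}
L.~Schl\"afli. \emph{Theorie der vielfachen Kontinuit\"at}. Z\"urcher \& Furrer, Z\"urich, 1901.

\bibitem{VC}
V.~N. Vapnik and A.~Ya. Chervonenkis. On the uniform convergence of relative frequencies of events to their probabilities. \emph{Theory of Probability and Its Applications}, 16(2):264--280, 1971.

\bibitem{Wendel}
J.~G. Wendel. A problem in geometric probability. \emph{Mathematica Scandinavica}, 11:109--111, 1962.

\bibitem{Zaslavsky}
T.~Zaslavsky. Facing up to arrangements: Face-count formulas for partitions of space by hyperplanes. \emph{Memoirs of the American Mathematical Society}, 1(154), 1975.

\end{thebibliography}

\end{document}
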